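# WHEN EXACT TESTS ATTAIN ORACLE POWER IN THE SEMIPARAMETRIC MODEL FOR fMRI DATA WITH STATIONARY GAUSSIAN ERRORS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Tests for activation in functional magnetic resonance imaging (fMRI) are usually calibrated through an estimate of the error autocorrelation matrix $\mathbf R$, so their level is only approximate. We show that differencing can remove $\mathbf R$ from the calibration altogether. For a polynomial drift of known maximal degree, we construct surrogate data sets that are exactly exchangeable under the null hypothesis, for every design and every stationary Gaussian error process. We then determine when exactness costs no power. Consider bounded, well-conditioned designs with a fixed number of columns, and levels $\alpha_n$ that are constant or tend to zero. Suppose that no set of frequencies of measure $\log(e/\alpha_n)/n$ carries a nonvanishing share of the periodogram of the design. Then our test matches an oracle that knows the error covariance, at every continuous positive spectral density: it has the oracle's limiting power at a constant level, and its sharp detection boundary at vanishing levels. If the condition fails, no test valid for all stationary Gaussian errors matches the oracle, even under white noise. Finitely dependent random designs meet the condition whenever $\log(1/\alpha_n)=o(n)$. Block designs with a fixed period never do.

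*Key words and phrases:* All-pass filter, autocorrelation matrix, difference-based method, exact test, fMRI, semiparametric model.

## 1. Introduction

An fMRI experiment records a time series at each of a very large number of voxels, and asks which of them respond to a stimulus sequence. Each series contains a slow drift and serially correlated noise. Because so many voxels are tested, individual p-values must be trusted far into the tail.

Zhang and Yu (2008) proposed a semiparametric model for one voxel, with a generalized least squares (GLS) statistic that requires an estimate of $\mathbf R^{-1}$. Guo and Zhang (2015) supplied a banded, difference-based estimate. It is consistent for short-range dependent errors when the fourteenth power of the band grows more slowly than $n^{1-2\omega}$, for some $\omega>0$, and this supports a limiting $\chi^2$ calibration. Efficiency results of this plug-in type go back to Hannan (1963). They concern a fixed level and a restricted class of spectra. The restriction matters: common autocorrelation robust tests can have size one (Preinerstorfer and Pötscher (2016)), and inflated false positive rates have been observed in single-subject fMRI (Eklund et al. (2012)).

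Several methods give finite-sample guarantees. Dufour (1990) treated AR(1) errors, and Lei and Bickel (2021) exchangeable errors. Pötscher and Preinerstorfer (2018) obtained worst-case critical values over all stationary Gaussian errors, for generic designs, without a guarantee of GLS power. The shift test of Harris (2020) is valid for all stationary errors, but its p-values are at least of order $1/n$. Re-randomizing the stimuli (Bojinov and Shephard (2019)) requires their distribution to be known, and gives validity only on average over designs. Fourier phase randomization (Theiler et al. (1992)) treats the series as circular, so it is only approximate for a stretch of a stationary process (Schreiber and Schmitz (2000)); see Friman and Westin (2005) for its behavior in fMRI.

We ask whether one test can be exact for every $\mathbf R$ and still be as powerful as if $\mathbf R$ were known, at the small levels that brain imaging requires. For Gaussian errors and the hypothesis of no response, we answer this with a necessary and sufficient condition on the design. Theorem 1 constructs exactly exchangeable surrogates under polynomial drift. Theorem 2 shows that, for regular designs with a diffuse periodogram, the resulting test has oracle power at continuous positive spectral densities. Theorem 3 shows that the condition on the periodogram is necessary for any valid test. To our knowledge, these results are new.

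The construction has two known ingredients. The first is that reflecting zeros of a filter in the unit circle does not change its gain. Random all-pass filters have been used for this reason to privatize time series (McElroy, Roy, and Hore (2023)). The second is the use of a random base point to obtain exchangeability (Besag and Clifford (1989); Ramdas et al. (2023)). What joins them is that the truncation errors of exponentially many all-pass filters can be confined to one small subspace, which is then differenced away with the drift.

Section 2 describes the model and the test, Section 3 gives the theory, and Section 4 concerns implementation. Section 5 discusses limitations. Conditions and proofs are in the Appendix.

We use the following notation. A sequence $(a_i)$ is identified with $a(z)=\sum_i a_iz^i$ on the unit circle, so that convolution is multiplication. Vectors in $\mathbb R^n$ are padded with zeros. The symbols $\int$ and $|E|$ refer to arc length normalized to total mass one, and $\|\cdot\|$ is the Euclidean, $L_2$ or spectral norm. For a bounded function $u=\sum_ku_kz^k$, let $\mathbf T(u)=(u_{i-j})_{i,j=1}^n$, so that $\|\mathbf T(u)\|\le\sup|u|$. Positive constants $c$ and $C$ do not depend on $n$.

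## 2. Model and Method

### 2.1. Semiparametric model for single-voxel fMRI

The model of Zhang and Yu (2008) is

$$\mathbf y=\mathbf S\mathbf h+\mathbf d+\boldsymbol\epsilon. \tag{2.1}$$

Here $\mathbf S$ is the $n\times p$ matrix of lagged stimuli, with $p=\ell m$ for $\ell$ stimulus types and $m$ lags. The vector $\mathbf h$ holds the hemodynamic response functions, and $\mathbf d=(d(i/n))_{i=1}^n$ is the drift. We test $H_0:\mathbf h=\mathbf 0$. The design is treated as fixed; a random design independent of the errors is conditioned on.

### 2.2. Assumption of the error process

Exactness requires only Condition A1: for a known $r\ge1$, the $r$th differences of $\mathbf d+\boldsymbol\epsilon$ are a stretch of a zero-mean stationary Gaussian process. This holds for a polynomial drift of degree less than $r$ plus any zero-mean stationary Gaussian error. Long memory, spectral lines and dependence of the spectrum on $n$ are all allowed. So are nonstationary errors such as fractional Brownian motion.

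Power is studied under Condition A3, in which the error has a fixed, continuous and positive spectral density $f=\sum_k\gamma(k)z^k$. Its covariance matrix is $\boldsymbol\Sigma=\mathbf T(f)=\gamma(0)\mathbf R$.

### 2.3. Difference-based surrogates

Choose integers $K\ge2$, $1\le g\le K/2$ and $J\ge1$, with $q=r+4K<n$. Put $\delta=g/K$, $\rho=(1-\delta)^{1/2}$ and $\lambda_k=\pi k/(K+1)$. For $k=1,\dots,K$, define

$$b_k(z)=1-2\rho\cos(\lambda_k)z+\rho^2z^2,\qquad \tilde b_k(z)=z^2b_k(1/z),\qquad B_k=\tilde b_k/b_k .$$

Thus $b_k$ is a damped version of the second-order difference $(1,-2,1)$, and $\tilde b_k$ is the same filter run backward. On the unit circle $|B_k|=1$.

**Step I.** For $\xi\in\{-1,0,1\}^K$, let

$$G_\xi=\prod_{k=1}^KB_k^{\xi_k},\qquad w_\xi=(1-z)^r\prod_{k=1}^Kb_k^{1-\xi_k}\,\tilde b_k^{1+\xi_k}.$$

The filter $G_\xi$ has infinitely many coefficients, but $w_\xi=w_0G_\xi$ is a polynomial of degree $q$. Let $\mathbf W_\xi$ be the $(n-q)\times n$ difference matrix that maps $\mathbf y$ to $((w_\xi\mathbf y)_i)_{q<i\le n}$. Then $\mathbf W_\xi=\mathbf W_0\mathbf T(G_\xi)$.

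**Step II.** Let $\mathbf W_0^+$ be the Moore–Penrose inverse of $\mathbf W_0$, and let $\boldsymbol\Pi=\mathbf W_0^+\mathbf W_0$ be the orthogonal projection on its row space. Draw $\sigma_0,\dots,\sigma_J$ independently and uniformly from $\{0,1\}^K$, independently of the data, and set

$$\mathbf y_j=\mathbf W_0^+\mathbf W_{\sigma_j-\sigma_0}\mathbf y=\boldsymbol\Pi\mathbf T(G_{\sigma_j-\sigma_0})\mathbf y,\qquad j=0,\dots,J. \tag{2.2}$$

In particular, $\mathbf y_0=\boldsymbol\Pi\mathbf y$ is the observed series with $q$ nuisance regressors removed.

**Step III.** For a statistic $F$, reject $H_0$ at level $\alpha$ if $\hat p\le\alpha$, where

$$\hat p=\frac{\#\{0\le j\le J:\ F(\mathbf y_j)\ge F(\mathbf y_0)\}}{J+1}. \tag{2.3}$$

### 2.4. The test statistic

For power we use a GLS statistic with a banded estimate of $\boldsymbol\Sigma^{-1}$. Write $\mathcal Fu=\sum_{|k|<g}(1-|k|/g)u_kz^k$ for the Fejér mean, and $\tilde{\mathbf S}=\boldsymbol\Pi\mathbf S$. Given $\mathbf x$ in the range of $\boldsymbol\Pi$, let $\hat{\mathbf e}$ be its least squares residual on $\tilde{\mathbf S}$, and put

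$$\hat\gamma(k)=\frac{\hat{\mathbf e}^T\mathbf T(z^k)\hat{\mathbf e}}{n},\qquad \hat f=\mathcal F\Big(\sum_k\hat\gamma(k)z^k\Big),\qquad \hat\omega=\mathcal F\Big(\frac1{\hat f+\hat\gamma(0)/g}\Big).$$

The matrix $\hat{\boldsymbol\Omega}=\mathbf T(\hat\omega)$ is banded and positive definite. Define

$$F_*(\mathbf x)=\mathbf x^T\hat{\boldsymbol\Omega}\tilde{\mathbf S}\,(\tilde{\mathbf S}^T\hat{\boldsymbol\Omega}\tilde{\mathbf S})^{-1}\,\tilde{\mathbf S}^T\hat{\boldsymbol\Omega}\mathbf x, \tag{2.4}$$

with $F_*=0$ when this expression is undefined.

## 3. Theoretical Results

**Theorem 1.** *Assume A1 and $\mathbf h=\mathbf 0$. Then $\mathbf y_0,\dots,\mathbf y_J$ in (2.2) are exchangeable. Hence $P(\hat p\le\alpha)\le\alpha$ for every $n>q$, every $\alpha$ and every measurable $F$. If ties are broken at random, $\hat p$ is uniform on $\{1,\dots,J+1\}/(J+1)$.*

*The exchangeability holds jointly over any set of inactive voxels whose $r$th differences are jointly stationary, Gaussian and of zero mean, when the same $\sigma_j$ are used at all voxels.*

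Applying the test to $\mathbf y-\mathbf S\mathbf h_0$ gives a finite-sample confidence region for $\mathbf h$, and hence a valid test of any hypothesis $\mathbf U\mathbf h=\mathbf 0$. The joint statement gives strong control of the familywise error rate by the maximum statistic method (Westfall and Young (1993)). The temporal spectra may differ between voxels, and the spatial correlation is unrestricted.

Two features of Theorem 1 are unavoidable: some dimensions are discarded, and a distributional assumption is made.

**Proposition 1.** (i) *Let $\mathbf A$ be a real matrix with $n$ columns and rank $n-q\ge1$. At most $2^{q+2}$ matrices $\mathbf A'$ are such that $\mathbf A'\boldsymbol\epsilon$ has the law of $\mathbf A\boldsymbol\epsilon$ for every zero-mean stationary Gaussian $\boldsymbol\epsilon$.*

(ii) *Suppose that a test has level $\alpha$, with $\mathbf d=\mathbf 0$, under all zero-mean stationary errors, Gaussian or not. Then its power against any Gaussian alternative is at most $2n\alpha$.*

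With $q=0$ and $\mathbf A=\mathbf I_n$, part (i) leaves only sign change and time reversal. Step I supplies $3^K$ matrices with $q=r+4K$, which is the best possible exponential order when $r=O(K)$. Part (ii) shows that levels much below $1/n$ are useless under stationarity alone.

We turn to power. Let $\mathbf S_c$ be $\mathbf S$ with its columns centered, and put

$$L_n=\log(e/\alpha_n),\qquad \Lambda_n(\mathbf h)=\mathbf h^T\mathbf S_c^T\boldsymbol\Sigma^{-1}\mathbf S_c\mathbf h .$$

Our benchmark is an oracle that observes $\mathbf y\sim N(\mathbf S_c\mathbf h,\boldsymbol\Sigma)$ and knows $\boldsymbol\Sigma$. Its GLS statistic is $\chi^2_p$ with noncentrality $\Lambda_n(\mathbf h)$. At level $\alpha$ its power is

$$\pi_n(\mathbf h)=P\{\chi^2_p(\Lambda_n(\mathbf h))>\chi^2_{p,1-\alpha}\}.$$

**Definition.** A sequence of tests has *oracle power at $f$* if, for $\mathbf y\sim N(\mathbf S_c\mathbf h_n,\mathbf T(f))$, the applicable statement below holds.

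1. When $\alpha_n\equiv\alpha$, its power is at least $\pi_n(\mathbf h_n)-o(1)$ for every sequence $\mathbf h_n$.
2. When $\alpha_n\to0$, its power tends to one whenever $\liminf\Lambda_n(\mathbf h_n)/(2L_n)>1$.

The constant in the second statement is sharp. By the Neyman–Pearson lemma, even the oracle has vanishing power if $\limsup\Lambda_n(\mathbf h_n)/(2L_n)<1$.

Let $X_1,\dots,X_p$ be the columns of $\mathbf X=\mathbf S_c(\mathbf S_c^T\mathbf S_c)^{-1/2}$. Define the design periodogram and its concentration function by

$$\mathcal I(z)=\sum_{j=1}^p|X_j(z)|^2,\qquad \kappa_n(t)=\sup_{|E|\le t}\int_E\mathcal I .$$

Since $\int\mathcal I=p$, the number $\kappa_n(k/n)/p$ is roughly the largest share of the design carried by $k$ Fourier frequencies.

**Theorem 2.** *Assume A2 (bounded, well-conditioned design with $p$ fixed), A3 (polynomial drift and Gaussian errors with continuous positive $f$) and A4 (constant or vanishing level). Suppose that*

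$$\eta_n=\kappa_n(L_n/K)+\kappa_n(r/n)+K/n\to0,\qquad g=\lceil\log(1/\eta_n)\rceil,\qquad J\alpha_n\to\infty. \tag{3.1}$$

*Then the test (2.3) with $F=F_*$ has oracle power at $f$. Its power is the same for all polynomial drifts of degree less than $r$.*

The tuning in (3.1) depends only on $r$, the design and the level. No bound on $\mathbf h_n$ is imposed, so power is not lost at distant alternatives. The next theorem is our main result.

**Theorem 3.** *Assume A2 and A4, and fix $r\ge1$. The following are equivalent.*

(i) *$\kappa_n(L_n/n)\to0$.*

(ii) *For some choice of $K$, $g$ and $J$, the test (2.3) with $F=F_*$, which is exact under A1, has oracle power at every continuous positive $f$.*

(iii) *Some sequence of tests has oracle power at $f\equiv1$ and, for $\mathbf d=\mathbf 0$, has level $\alpha_n$ under all zero-mean stationary Gaussian errors with a continuous spectral density between 1 and 2.*

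Thus protection against every stationary Gaussian error process is free exactly when protection against a factor of two in the spectrum is free.

**Remark 1.** At a constant level, condition (i) is equivalent to $\sup\mathcal I=o(n)$. Indeed, $\kappa_n(1/n)\le\sup\mathcal I/n$. Conversely, Bernstein's inequality for trigonometric polynomials gives $\mathcal I\ge\sup\mathcal I/2$ on an arc of length $1/n$. A design with a fixed period has $\sup\mathcal I\ge cn$ at one of its harmonics. For such block designs, no valid test has oracle power at any level.

**Remark 2.** Suppose that the stimuli are bounded, stationary and finitely dependent, and that A2 holds with probability tending to one. Apart from boundedness, this is the type of design studied by Guo and Zhang (2015). Every column $a$ of $\mathbf S-E\mathbf S$ has $E\int|a|^4\le Cn^2$. Replacing $E\mathbf S$ by the column averages changes the $L_4$ norm by $O_P(n^{1/4})$. Hence $\int\mathcal I^2=O_P(1)$, and the Cauchy–Schwarz inequality gives $\kappa_n(t)\le O_P(1)t^{1/2}$.

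Condition (i) therefore holds in probability whenever $\log(1/\alpha_n)=o(n)$. For $N$ voxels with $\log N=o(n)$ and $N\to\infty$, take $\alpha_n=\alpha/N$. The familywise error rate is then at most $\alpha$ under A1, for any spatial dependence. A voxel satisfying A3 is detected with probability tending to one once $\Lambda_n\ge(2+c)\log N$, which is the oracle's Bonferroni boundary.

The last two results relax the polynomial drift and the Gaussian law, at the price of exactness. Let $\Phi$ be the standard normal distribution function, and $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Proposition 2.** *Let the error be zero-mean stationary Gaussian with $\lambda_{\min}(\boldsymbol\Sigma)\ge c$, and let $|d''|\le C$ and $r\ge2$. There is $\Delta\le C'n^{1/2}r^{-2}$ such that, under $H_0$,*

$$P(\hat p\le\alpha)\le1-\Phi(z_\alpha-\Delta).$$

*For every $\mathbf h$, the rejection probability is within $\Delta$ of its value at $\mathbf d=\mathbf 0$.*

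With $r=\lceil n^{1/2}\rceil$ and $L_n=o(n)$, the level is thus at most $\{1+o(1)\}\alpha_n$, and the power conclusion of Theorem 2 persists under (3.1).

**Proposition 3.** *Assume A2, B1 (a polynomial drift and a possibly non-Gaussian linear process) and (3.1), with $\alpha_n\equiv\alpha$. For $F=F_*$ and every sequence $\mathbf h_n$,*

$$P(\hat p\le\alpha)-\pi_n(\mathbf h_n)\to0 .$$

*In particular, the limiting level is $\alpha$.*

## 4. Choosing the Tuning Parameters and Computing the Surrogates

For fixed $r$, the choice $K=\lceil n\kappa_n(L_n/n)^{1/2}\rceil$ makes $\eta_n\to0$ whenever Theorem 3(i) holds. For the designs of Remark 2, one may take $K=\lceil(nL_n)^{1/2}\rceil$ and $r=\lceil n^{1/2}\rceil$. Under A1, a poor choice of $K$ or $g$ affects only the power.

The kernel of $\boldsymbol\Pi$ is spanned by the polynomials of degree less than $r$ and the sequences $\rho^{\pm i}\cos(\lambda_ki)$ and $\rho^{\pm i}\sin(\lambda_ki)$. Applying the identity of Step I one factor at a time gives

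$$\boldsymbol\Pi\mathbf T(G_\xi)=\boldsymbol\Pi\prod_k\mathbf T(B_k^{\xi_k}).$$

A surrogate therefore requires at most $K$ second-order recursions, run forward or backward from zero initial values, followed by one fixed regression. Once that regression is prepared, each surrogate costs $O(nq)$ operations.

## 5. Discussion

In the test studied here, the estimate of $\mathbf R^{-1}$ serves only to gain power, and the level comes from differencing. Whether this separation is free depends on the design alone. Theorem 3 thus gives a reason to prefer irregular stimulus sequences to periodic ones.

The results have limits. The test is randomized, and reaching level $\alpha$ takes at least $1/\alpha-1$ surrogates. Exactness covers long memory, but the power results do not. They also concern only $H_0:\mathbf h=\mathbf 0$, with $p$ fixed. They are asymptotic, with crude error bounds, and we have not run simulations. When Theorem 3(i) fails, the exact loss of power remains to be determined.

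## Appendix: Conditions and Proofs

**Condition A.**

- A1. The $r$th differences of $\mathbf d+\boldsymbol\epsilon$, at times $r<i\le n$, are consecutive terms of a zero-mean stationary Gaussian process.
- A2. The number $p$ is fixed, the entries of $\mathbf S$ are bounded by $C$, and $\lambda_{\min}(\mathbf S_c^T\mathbf S_c)\ge cn$.
- A3. The drift is a polynomial of degree less than $r$. The error is a zero-mean stationary Gaussian process whose spectral density $f$ is continuous, strictly positive and free of $n$.
- A4. Either $\alpha_n\equiv\alpha\in(0,1)$, or $\alpha_n\to0$.

**Condition B.**

- B1. The drift is a polynomial of degree less than $r$, and $\epsilon_i=\sum_j\phi_j\nu_{i-j}$. The $\phi_j$ are fixed and absolutely summable, and $\phi(z)$ has no zero on the unit circle. The $\nu_i$ are independent, with mean zero, a common positive variance and uniformly bounded fourth moments.

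**Notation.** We drop the subscript $n$ from $\alpha,L,\eta,\kappa$ and $\Lambda$.

1. Write $\mathbf S_c\mathbf h=\mathbf X\theta$. Under A2, a unit vector $a$ in the span of $\mathbf X$ has entries $O(n^{-1/2})$, and $|a(z)|^2\le\mathcal I(z)$.
2. The value $\kappa(t)$ is the integral over $[0,t]$ of the decreasing rearrangement of $\mathcal I$. Hence $\kappa(t)\ge\min(t,1)$, and $\kappa(st)\le s\kappa(t)$ for $s\ge1$. Also, $\int u\mathcal I\le\kappa(\int u)$ for $0\le u\le1$.
3. Let $\tau=\rho^{2K+2}$. Under (3.1), for large $n$,
$$L\le\eta K,\qquad K\le\eta n,\qquad r\le\eta n,\qquad \delta\le g\eta,\qquad \tau\le e^{-g}\le\eta. \tag{S.1}$$
Any power of $g$ times a positive power of $\eta$ tends to zero, and $ge^{-gL}=o(\alpha)$.

**Proof.** Lemmas 1–3 assume A2 and (3.1), and hold for all large $n$. The first shows that $\boldsymbol\Pi$ leaves the design almost intact. Its filter $\varphi$ is a reproducing filter of the kind used by Ostrovskii (2024).

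**Lemma 1.** *Let $a$ be a unit vector in the span of $\mathbf X$, and let $u=\sum_{|k|\le g}u_kz^k$ have real coefficients. Then*

$$\|\boldsymbol\Pi\mathbf T(u)\boldsymbol\Pi a-ua\|\le C\eta^{1/4}\sup|u| .$$

*Proof:* Since $z^qw_0(1/z)=\pm w_0(z)$, the range of $\boldsymbol\Pi$ consists of the vectors $v\in\mathbb R^n$ for which $w_0$ divides $v(z)$. We approximate $a$ by such a vector.

Let $n_1=\lceil\eta^{1/2}n\rceil$. Take an orthonormal basis $v_1,\dots,v_{n_1}$ of $\mathbb R^{n_1}$ whose first $r$ members span the polynomials of degree less than $r$. Put

$$\varphi=n_1^{-1}\sum_{j\le r}|v_j(z)|^2,\qquad\text{so that}\qquad 1-\varphi=n_1^{-1}\sum_{j>r}|v_j(z)|^2 .$$

Then $0\le\varphi\le1$ and $\int\varphi=r/n_1$. For $j>r$, the polynomial $v_j(z)$ vanishes to order $r$ at $z=1$. Hence $(1-z)^r$ divides the Laurent polynomial $1-\varphi$.

Next, $\prod_kb_k=(1-\tau z^{2K+2})/(1-\rho^2z^2)$. Therefore $\prod_kb_k\tilde b_k$ divides

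$$\psi=(1-\tau z^{2K+2})(1-\tau z^{-2K-2}),$$

and $|\psi-1|\le3\tau$.

Let $a^\circ$ be $a$ with its first and last $n_1+2K+2+g$ entries set to zero, and let $a'=\psi(1-\varphi)a^\circ$. Both $a'$ and $ua'$ are supported in $\{1,\dots,n\}$ and divisible by $w_0$. Thus $\boldsymbol\Pi\mathbf T(u)\boldsymbol\Pi a'=ua'$, and the norm in the lemma is at most $2\sup|u|\,\|a-a'\|$. Finally,

$$\|a-a'\|\le2\|a-a^\circ\|+\|\varphi a\|+3\tau .$$

Here $\|a-a^\circ\|^2\le C\eta^{1/2}$, and $\|\varphi a\|^2\le\kappa(r/n_1)\le(n/n_1)\kappa(r/n)\le\eta^{1/2}$. ■

The second lemma shows that a random all-pass filter decorrelates the signal from the design, with a failure probability much smaller than $\alpha$.

**Lemma 2.** *Let $u$ have real Fourier coefficients, with $|u|\le\mathcal I$. For $\sigma,\sigma'$ independent and uniform on $\{0,1\}^K$,*

$$P\Big(\Big|\int uG_{\sigma-\sigma'}\Big|>\eta^{1/200}\Big)\le e^{-gL}.$$

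*Proof:* The set $\{\mathcal I>\eta K/L\}$ has measure at most $L/K$, since otherwise $\kappa(L/K)>\eta$. Let $u_1$ be $u$ set to zero on this set. Then $u_1$ has real coefficients, $\int|u-u_1|\le\eta$, and $\|u_1\|^2\le p\eta K/L$. We bound the mean and the fluctuation of $Y=\int u_1G_{\sigma-\sigma'}$.

With $\zeta_k=\rho e^{\mathrm i\lambda_k}$, direct calculation gives

$$B_k(z)-1=\frac{\delta(z^2-1)}{(1-\zeta_kz)(1-\bar\zeta_kz)},\qquad EG_{\sigma-\sigma'}=\prod_k\Big(1-\frac{|B_k-1|^2}4\Big). \tag{S.2}$$

Let $z=e^{\mathrm i\lambda}$, with $0<\lambda<\pi$ and $\sin\lambda\ge\delta$. At least $2\delta(K+1)/\pi-1\ge g/2$ indices satisfy $|\lambda-\lambda_k|\le\delta$. For each of them,

$$|1-\bar\zeta_kz|=|z-\zeta_k|\le2\delta,\qquad |1-\zeta_kz|\le|1-z^2|+2\delta\le2|1-z^2|,$$

so $|B_k-1|\ge1/4$. By symmetry in $\lambda$, we get $0\le EG_{\sigma-\sigma'}\le e^{-g/128}$ outside the set $\{|\sin\lambda|<\delta\}$, which has measure at most $\delta$. Since $\kappa(\delta)\le g\kappa(1/K)\le g\eta$,

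$$|EY|\le p\eta^{1/128}+g\eta. \tag{S.3}$$

Partial fractions in (S.2) give

$$B_k-1=-\delta+2\sum_{j\ge1}\operatorname{Re}(c_k\zeta_k^j)z^j,\qquad c_k=\frac{\delta(\zeta_k^{-2}-1)}{1-\bar\zeta_k/\zeta_k}.$$

We have $|1-\zeta_k^2|\le2\sin\lambda_k+\delta$, $\sin\lambda_k\ge2/(K+1)$ and $\rho^2\ge1/2$. Hence $|c_k|\le3g\delta$.

For a real square-summable sequence $v$, apply Parseval's identity on the $(2K+2)$th roots of unity, and then the Cauchy–Schwarz inequality within each residue class of $j$. This gives

$$\sum_{k=1}^K\Big|\sum_{j\ge1}v_j\zeta_k^j\Big|^2\le\frac{(2K+2)\|v\|^2}{1-\tau^2}.$$

As $B_k^{-1}(z)=B_k(1/z)$, it follows that, for either sign,

$$\sum_{k=1}^K\Big|\int v\,(B_k^{\pm1}-1)\Big|^2\le Cg^4K^{-1}\|v\|^2. \tag{S.4}$$

Flipping one of the $2K$ bits multiplies $G_{\sigma-\sigma'}$ by some $B_k^{\pm1}$. Take $v=u_1G_{\sigma-\sigma'}$ in (S.4). At every $(\sigma,\sigma')$, the squared changes in $Y$ then sum to at most $V=Cg^4\eta/L$.

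A function of independent fair bits with this property satisfies $P(|Y-EY|>t)\le2e^{-t^2/V}$ (Boucheron, Lugosi, and Massart (2013, Theorem 5.3)). For $t=\eta^{1/4}$ this bound is at most $e^{-gL}$. The lemma now follows from (S.3) and $\int|u-u_1|\le\eta$. ■

For $f$ continuous and positive, define

$$\omega=\mathcal F\Big(\frac1{\mathcal Ff+\gamma(0)/g}\Big),\qquad \mathbf A=\boldsymbol\Pi\mathbf T(\omega)\boldsymbol\Pi\mathbf X,\qquad \mathbf H=\mathbf X^T\mathbf T(1/f)\mathbf X .$$

The eigenvalues of $\mathbf H$ lie between $1/\max f$ and $1/\min f$. By Fejér's theorem, $\omega\to1/f$ uniformly. Lemma 1 then shows that the columns of $\mathbf A$ satisfy $\|A_j-X_j/f\|\to0$. Consequently $\boldsymbol\Sigma\mathbf A=\mathbf X+o(1)$, and

$$\mathbf X^T\mathbf A,\quad \mathbf A^T\boldsymbol\Sigma\mathbf A\quad\text{and}\quad \mathbf X^T\boldsymbol\Sigma^{-1}\mathbf X\quad\text{all equal }\ \mathbf H+o(1). \tag{S.5}$$

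Put

$$Z(\mathbf x)=(\mathbf A^T\boldsymbol\Sigma\mathbf A)^{-1/2}\mathbf A^T\mathbf x,\qquad \beta(\mathbf x)=\max_{|k|<g}\|\mathbf X^T\boldsymbol\Pi\mathbf T(z^k)\mathbf x\| .$$

**Lemma 3.** *Let $\boldsymbol\epsilon\sim N(\mathbf 0,\boldsymbol\Sigma)$, with $f$ as in A3, and let $Z=Z(\boldsymbol\epsilon)$. Let $v$ be a nonrandom vector in the range of $\boldsymbol\Pi$. Consider two cases:*

(a) *$v=\boldsymbol\Pi\mathbf X\theta$ and $\mu=\mathbf H^{1/2}\theta$;*

(b) *$\|v\|\le\|\theta\|$, $\beta(v)\le\eta^{1/300}\|\theta\|$ and $\mu=\mathbf 0$.*

*There is a sequence $\varepsilon_n\to0$, free of $\theta$ and $v$, such that in either case, with probability at least $1-e^{-gL}$,*

$$\big|F_*(\boldsymbol\Pi\boldsymbol\epsilon+v)^{1/2}-\|Z+\mu\|\big|\le\varepsilon_n\big(\|Z\|+\|\theta\|+L^{1/2}\big).$$

*Proof:* Let $\mathbf P$ be the projection on the span of $\ker\boldsymbol\Pi$, $\boldsymbol\Pi\mathbf X$ and $v$. Its rank is at most $C\eta n$. Consider the event

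$$\max_{|k|<g}\big|n^{-1}\boldsymbol\epsilon^T\mathbf T(z^k)\boldsymbol\epsilon-\gamma(k)\big|\le\eta^{1/4},\qquad \|\mathbf P\boldsymbol\epsilon\|^2\le\eta^{1/2}n,\qquad \beta(\boldsymbol\Pi\boldsymbol\epsilon)\le gL^{1/2}. \tag{S.6}$$

The first two statements concern Gaussian quadratic forms with bounded spectral norms, and the bias in the first is $O(g/n)$. By Bernstein's inequality they fail with probability at most $Cg\exp(-c\eta^{1/2}n)$. The third concerns $O(g)$ normal variables with bounded variances, and fails with probability at most $Cg\exp(-cg^2L)$. Since $n\ge L/\eta^2$, the total is at most $e^{-gL}$. We work on the event (S.6).

Let $\mathbf x=\boldsymbol\Pi\boldsymbol\epsilon+v$, and let $v^\perp$ be the residual of $v$ on $\boldsymbol\Pi\mathbf X$. The vector $\hat{\mathbf e}-\boldsymbol\epsilon$ lies in the range of $\mathbf P$, and its norm is at most $\|\mathbf P\boldsymbol\epsilon\|+\|v^\perp\|$. Since $\boldsymbol\Pi$ annihilates constants,

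$$F_*(\mathbf x)^{1/2}=\|\mathbf M^{-1/2}\mathbf X^T\boldsymbol\Pi\hat{\boldsymbol\Omega}\mathbf x\|,\qquad \mathbf M=\mathbf X^T\boldsymbol\Pi\hat{\boldsymbol\Omega}\boldsymbol\Pi\mathbf X .$$

Suppose first that $\|v^\perp\|\le\eta^{1/4}n^{1/2}$. This covers case (a), and case (b) with $\|\theta\|\le\eta^{1/4}n^{1/2}$. Then $\max_{|k|<g}|\hat\gamma(k)-\gamma(k)|\le C\eta^{1/4}$. As $\mathcal F$ is a contraction in the supremum norm and $\mathcal Ff\ge\min f$,

$$\sup|\hat\omega-\omega|\le Cg\eta^{1/4},\qquad \sum_k|\hat\omega_k-\omega_k|\le Cg^2\eta^{1/4},\qquad \sum_k|\hat\omega_k|\le Cg .$$

By (S.5) and (S.6),

$$\mathbf M=\mathbf H+o(1),\qquad \mathbf X^T\boldsymbol\Pi\hat{\boldsymbol\Omega}\boldsymbol\Pi\boldsymbol\epsilon=\mathbf A^T\boldsymbol\epsilon+O(g^3\eta^{1/4}L^{1/2}).$$

The contribution of $v$ to $\mathbf M^{-1/2}\mathbf X^T\boldsymbol\Pi\hat{\boldsymbol\Omega}\mathbf x$ is $\mathbf M^{1/2}\theta$ in case (a). It is $O(g\beta(v))=o(\|\theta\|)$ in case (b). This gives the claim.

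It remains to treat case (b) with $\|\theta\|>\eta^{1/4}n^{1/2}$. Now (S.1) gives $L^{1/2}\le\eta^{3/4}\|\theta\|$. Also,

$$n\hat\gamma(0)\ge\|\boldsymbol\epsilon\|^2-\|\mathbf P\boldsymbol\epsilon\|^2\ge n\gamma(0)/2 .$$

Since $0\le\hat f\le g\hat\gamma(0)$, we have $1/(2g)\le\hat\gamma(0)\hat\omega\le g$. Lemma 1 with $u=1$ gives $\mathbf X^T\boldsymbol\Pi\mathbf X=\mathbf I_p+o(1)$. Hence

$$\lambda_{\min}(\mathbf M)\ge\frac1{4g\hat\gamma(0)},\qquad \sum_k|\hat\omega_k|\le\frac{2g^2}{\hat\gamma(0)} .$$

It follows that $F_*(\mathbf x)^{1/2}\le Cg^{5/2}\{gL^{1/2}+\beta(v)\}=o(\|\theta\|)$. Likewise $\|Z\|\le Cg^2L^{1/2}=o(\|\theta\|)$, so the claim holds here too. ■

**Proof of Theorem 1.** Let $e$ be the two-sided stationary Gaussian process in A1, and let $w'=\prod_kb_k\tilde b_k$. Each $w'G_\xi$ is a polynomial of degree $4K$. Therefore, under $H_0$,

$$\mathbf W_\xi\mathbf y=((w'G_\xi e)_i)_{q<i\le n}.$$

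Here $G_\xi e$ is well defined, because the coefficients of $G_\xi$ decay exponentially. Thus $\mathbf y_j=\Psi(G_{\sigma_j-\sigma_0}e)$ for one fixed linear map $\Psi$.

Put $e'=G_{-\sigma_0}e$. A real filter of modulus one preserves the spectral measure. So, given $\sigma_0,\dots,\sigma_J$, the process $e'$ has the law of $e$. It is therefore independent of $\sigma_0,\dots,\sigma_J$.

Now $\mathbf y_j=\Psi(G_{\sigma_j}e')$ for $j=0,\dots,J$. These vectors are independent and identically distributed given $e'$, and hence exchangeable. The statements about $\hat p$ follow. A scalar filter of modulus one also preserves a matrix-valued spectral measure, so the same argument applies to several voxels. ■

**Proof of Proposition 1.** (i) Write the rows of $\mathbf A$ and $\mathbf A'$ as polynomials $a_i$ and $a_i'$ of degree less than $n$. Taking for $\boldsymbol\epsilon$ a Gaussian sinusoid shows that

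$$\operatorname{Re}(a_i\bar a_j)=\operatorname{Re}(a_i'\bar a_j')$$

at every point of the circle. At each point, the two planar configurations therefore differ by a rotation or a reflection. One alternative occurs at infinitely many points. After reversing the columns of $\mathbf A'$ if necessary, we thus have $a_i'a_j=a_ia_j'$ identically.

Write $a_i=ws_i$, where the $s_i$ have no common factor. By the rank assumption, some $s_i$ has degree at least $n-q-1$. By Bézout's identity, $a_i'=ts_i$ for a polynomial $t$, whose degree is then at most $q$. Moreover $|t|=|w|$ on the circle.

This determines $z^qt(z)t(1/z)$, whose zeros on the Riemann sphere form $q$ reciprocal pairs. Up to sign, $t$ is determined by a choice of one zero from each pair. Allowing for reversal, there are at most $2\cdot2\cdot2^q$ possibilities.

(ii) Concatenate independent copies of the alternative vector, each multiplied by an independent random sign. Shift the result by a uniform element of $\{0,\dots,n-1\}$. This process is stationary with mean zero. With probability $1/(2n)$, its first $n$ terms are an aligned copy with positive sign. So $\alpha$ is at least the power divided by $2n$. ■

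**Proof of Theorem 2.** Every $\mathbf W_\xi$ annihilates polynomials of degree less than $r$. We may therefore take $\mathbf y=\mathbf X\theta+\boldsymbol\epsilon$. With $\xi_j=\sigma_j-\sigma_0$,

$$\mathbf y_j=\boldsymbol\Pi\boldsymbol\epsilon_j+v_j,\qquad \boldsymbol\epsilon_j=((G_{\xi_j}\epsilon)_i)_{1\le i\le n},\qquad v_j=\boldsymbol\Pi\mathbf T(G_{\xi_j})\mathbf X\theta .$$

Given the $\sigma$'s, we have $\boldsymbol\epsilon_j\sim N(\mathbf 0,\boldsymbol\Sigma)$, so that $Z_j=Z(\boldsymbol\epsilon_j)\sim N(\mathbf 0,\mathbf I_p)$. Also $\|v_j\|\le\|\theta\|$.

By Lemma 1, the $i$th coordinate of $\mathbf X^T\boldsymbol\Pi\mathbf T(z^k)v_j$ equals

$$\int\bar X_i\,z^k\,G_{\xi_j}\,(\mathbf X\theta)+O(\eta^{1/4}\|\theta\|).$$

For $j\ge1$, Lemma 2 and a union bound give $\beta(v_j)\le\eta^{1/300}\|\theta\|$, except with probability $2gpe^{-gL}$. Apply Lemma 3 conditionally on the $\sigma$'s. For each $j$, except with probability $o(\alpha)$,

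$$\big|F_*(\mathbf y_j)^{1/2}-\|Z_j+\mu_j\|\big|\le\varepsilon_n\big(\|Z_j\|+\|\theta\|+L^{1/2}\big), \tag{S.7}$$

where $\mu_0=\mathbf H^{1/2}\theta$, and $\mu_j=\mathbf 0$ for $j\ge1$. By (S.5), $\Lambda=\{1+o(1)\}\|\mu_0\|^2$, which is of the exact order of $\|\theta\|^2$. After passing to subsequences, two cases suffice.

*Case 1: $\Lambda\to\infty$, and $\Lambda\ge2c_0^2L$ for some $c_0>1$.* Choose $1/c_0<c_2<c_1<1$. By (S.7), $F_*(\mathbf y_0)\ge c_1^2\Lambda$ with probability tending to one. For $j\ge1$,

$$P\{F_*(\mathbf y_j)\ge c_1^2\Lambda\}\le P(\chi_p^2\ge c_2^2\Lambda)+o(\alpha)=o(\alpha).$$

The last step uses $c_0c_2>1$ when $\alpha\to0$, and $\Lambda\to\infty$ when $\alpha$ is constant. Since $1/J=o(\alpha)$,

$$E\big[\hat p\,\mathrm I\{F_*(\mathbf y_0)\ge c_1^2\Lambda\}\big]=o(\alpha).$$

Markov's inequality shows that the power tends to one.

*Case 2: $\alpha$ is constant and $\Lambda\to\Lambda_\infty<\infty$.* By (S.7), $F_*(\mathbf y_0)$ converges in law to $\chi^2_p(\Lambda_\infty)$. For the surrogates we use the argument of Hoeffding (1952). Given the $\sigma$'s, the covariance of $A_i^T\boldsymbol\epsilon_1$ and $A_k^T\boldsymbol\epsilon_2$ is

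$$\int\bar A_iA_kf\,G_{\sigma_1-\sigma_2}=\int\frac{\bar X_iX_k}{f}\,G_{\sigma_1-\sigma_2}+o(1).$$

This tends to zero in probability by Lemma 2. Hence $(F_*(\mathbf y_1),F_*(\mathbf y_2))$ converges in law to a pair of independent $\chi^2_p$ variables.

The variables $F_*(\mathbf y_1),\dots,F_*(\mathbf y_J)$ are exchangeable, and $J\to\infty$. Their empirical distribution function therefore converges pointwise in mean square to the $\chi^2_p$ distribution function $Q_p$. By monotonicity it converges uniformly, in probability. Thus

$$\hat p=1-Q_p(F_*(\mathbf y_0))+o_P(1),$$

and the power is $\pi_n(\mathbf h_n)+o(1)$. ■

**Proof of Theorem 3.** Assume (i), and take $K=\lceil n\kappa(L/n)^{1/2}\rceil$. Then $K/n\to0$, and

$$\kappa(L/K)\le(n/K)\kappa(L/n)\to0,\qquad \kappa(r/n)\le r\kappa(L/n)\to0 .$$

So Theorems 1 and 2 give (ii). Clearly (ii) implies (iii).

Suppose that tests $\mathcal T_n$ satisfy (iii), while (i) fails. Along a subsequence, $\kappa(L/n)\ge2pc_0$ for some $c_0>0$. Take a nearly extremal set in the definition of $\kappa$, add its complex conjugate, and approximate the indicator by a continuous function. This gives a continuous $u$ with

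$$u(\bar z)=u(z),\qquad 0\le u\le1,\qquad \int u\le3L/n,\qquad \int u\mathcal I\ge pc_0 .$$

The matrix $\mathbf Q=\mathbf T(u)$ has eigenvalues $t_j\in[0,1]$ with $\sum_jt_j\le3L$. Since $\operatorname{tr}(\mathbf X^T\mathbf Q\mathbf X)\ge pc_0$, some unit vector $a$ in the span of $\mathbf X$ has $a^T\mathbf Qa\ge c_0$. For $0\le\varepsilon\le1$, the test $\mathcal T_n$ has level $\alpha$ under $N(\mathbf 0,\boldsymbol\Sigma_\varepsilon)$, where $\boldsymbol\Sigma_\varepsilon=\mathbf I_n+\varepsilon\mathbf Q$.

*Vanishing level.* Take the mean $\mu=\{2(1+\varepsilon^2)L\}^{1/2}a$, at which oracle power requires power tending to one. Let $\mathcal L$ be the log likelihood ratio of $N(\mu,\mathbf I_n)$ to $N(\mathbf 0,\boldsymbol\Sigma_\varepsilon)$. Under the first law,

$$2E\mathcal L=\mu^T\boldsymbol\Sigma_\varepsilon^{-1}\mu+\sum_j\Big\{\log(1+\varepsilon t_j)-\frac{\varepsilon t_j}{1+\varepsilon t_j}\Big\}\le2(1+\varepsilon^2)\Big(1-\frac{\varepsilon c_0}2\Big)L+3\varepsilon^2L .$$

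Here we used that $\mathbf I_n-\varepsilon\mathbf Q/2-\boldsymbol\Sigma_\varepsilon^{-1}$ is positive semidefinite. Also,

$$\operatorname{var}\mathcal L=\tfrac12\operatorname{tr}(\mathbf I_n-\boldsymbol\Sigma_\varepsilon^{-1})^2+\|\boldsymbol\Sigma_\varepsilon^{-1}\mu\|^2=O(L).$$

Fix $\varepsilon>0$ so small that $E\mathcal L\le(1-2c_3)L$ for some $c_3>0$. By Chebyshev's inequality, the power at $\mu$ is at most

$$P\{\mathcal L>(1-c_3)L\}+e^{(1-c_3)L}\alpha\to0 ,$$

a contradiction.

*Constant level.* Let $P_0=N(\mathbf 0,\mathbf I_n)$. Let $P_1$ be the mixture of $N(\mathbf X\theta,\mathbf I_n)$ over $\theta$ uniform on the unit sphere. The ratio $D=dP_1/dP_0$ is a continuous, strictly increasing function of $\|\mathbf X^T\mathbf y\|$, and this function does not depend on $n$. So the oracle test $\mathcal T^*$ is the indicator of $\{D>D_\alpha\}$ for a constant $D_\alpha$.

Oracle power along every sequence $\mathbf h_n$ gives $E_1(\mathcal T^*-\mathcal T_n)\le o(1)$. Together with $E_0\mathcal T_n\le\alpha$, this yields

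$$E_0\{|\mathcal T^*-\mathcal T_n|\,|D-D_\alpha|\}=E_1(\mathcal T^*-\mathcal T_n)-D_\alpha(\alpha-E_0\mathcal T_n)\le o(1).$$

Under $P_0$, the variable $D$ has a fixed continuous law. Hence $E_0|\mathcal T^*-\mathcal T_n|\to0$.

Now let $P_2=N(\mathbf 0,\boldsymbol\Sigma_{1/2})$. Then

$$E_0(dP_2/dP_0)^2=\prod_j(1-t_j^2/4)^{-1/2}\le e^{3L/4},$$

which is bounded. By the Cauchy–Schwarz inequality, $E_2|\mathcal T^*-\mathcal T_n|\to0$.

Under $P_2$, the covariance matrix of $\mathbf X^T\mathbf y$ has all eigenvalues at least one, and one eigenvalue at least $1+c_0/2$. So $E_2\mathcal T^*\ge\alpha+c_4$ for a constant $c_4>0$. This contradicts $E_2\mathcal T_n\le\alpha$. ■

**Proof of Proposition 2.** By Jackson's theorem, some polynomial $d_0$ of degree less than $r$ has $\sup|d-d_0|\le Cr^{-2}$. Put $\Delta=\|\boldsymbol\Sigma^{-1/2}(\mathbf d-\mathbf d_0)\|$, which is at most $C'n^{1/2}r^{-2}$.

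The test has level $\alpha$ under $N(\mathbf d_0,\boldsymbol\Sigma)$. By the Neyman–Pearson lemma, its rejection probability under $N(\mathbf d,\boldsymbol\Sigma)$ is at most $1-\Phi(z_\alpha-\Delta)$. For any $\mathbf h$, replacing $\mathbf d$ by $\mathbf d_0$ changes the law of $\mathbf y$ by at most $\Delta$ in total variation. The test is unaffected by $\mathbf d_0$. ■

**Proof of Proposition 3.** Given the $\sigma$'s, $G_{\xi_j}\epsilon$ is a linear process with transfer function $G_{\xi_j}\phi$. It has the same continuous positive spectral density as $\epsilon$.

The variance of a quadratic form in the $\nu_i$ is at most a constant times the squared Frobenius norm of its matrix. By the inequalities of Chebyshev and Markov, the three parts of (S.6) fail with probabilities

$$O\{g/(n\eta^{1/2})\},\qquad O(\eta^{1/2}),\qquad O(1/g),$$

respectively. Thus (S.7) holds with probability $1-o(1)$. Each $Z_j$ still has identity covariance. Since $\alpha$ is constant, Case 1 in the proof of Theorem 2 is unchanged, with Chebyshev's inequality in place of the $\chi^2$ tail.

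For Case 2 we need the conditional central limit theorem for $Z_0$ and for $(Z_1,Z_2)$. By Lindeberg's theorem, it suffices that the largest coefficient of $\bar G_\xi\bar\phi A_i$ tend to zero, uniformly in $\xi$. Replace $A_i$ by $X_i/f$, and approximate $\bar\phi/f$ uniformly by a Laurent polynomial. It then suffices to treat $\bar G_\xi X_i$, whose coefficients are at most $Cn^{-1/2}\sum_k|(G_\xi)_k|$.

On the circle, the modulus of the derivative of a finite Blaschke product is the sum of the Poisson kernels at its zeros. The zeros of all the $B_k$ are distinct, and are among those of $(z^{2K+2}-\tau)/(1-\tau z^{2K+2})$. Hence

$$|G_\xi'|\le\sum_k|B_k'|\le(2K+2)\frac{1+\tau}{1-\tau}\le CK .$$

Split the sum of coefficients at $|k|=K$. The Cauchy–Schwarz inequality and Parseval's identity give

$$\sum_k|(G_\xi)_k|\le(2K+1)^{1/2}+CK^{-1/2}\|G_\xi'\|\le CK^{1/2}.$$

Since $K/n\to0$, the Lindeberg condition holds. The rest of Case 2 applies without change. ■
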